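# Event-Triggered Proportional-Integral Algorithms for Distributed Convex Optimization: Finite Length Above Hölder Exponent One Third

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Proportional-integral (PI) algorithms for distributed optimization are known to converge when the local costs are convex and differentiable. We determine how fast they converge and how far they travel. We treat two standard PI algorithms in finite dimension over undirected connected graphs, with continuous communication or with triggering thresholds of order $t^{-2}$ or smaller. Suppose that a minimizer exists and that all agents, except possibly one, have locally $\nu$-Hölder gradients. We show that the current estimates have optimality and consensus errors $O(t^{-\alpha})$, where $\alpha=\min\{1,(1+\nu)/(2-2\nu)\}$, and that every trajectory has finite length if $\nu>1/3$. No strong convexity or growth condition is needed. The exponent $1/3$ is sharp. For each $\nu\in(0,1/3]$, and for continuous communication or exponentially decaying thresholds, we construct two convex costs on the plane for which the estimates converge along a path of infinite length and their disagreement is not $o(t^{-\alpha})$.**

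## I. Introduction

In distributed optimization, agents that talk only to their neighbors minimize the sum of their private costs [1], [2]. Methods that reach an exact minimizer with constant gains include EXTRA [3] and gradient tracking [4] in discrete time, and the proportional-integral (PI) algorithms [5]–[7] in continuous time. To reduce communication, Du, Yi, Zhang, George, and Yang [8] combined two PI algorithms with the time-dependent triggering laws of [9].

The available guarantees fall into two groups. The first assumes curvature and gives a rate. Convergence is exponential for strongly convex local costs [7], and also when the gradients are locally Lipschitz and only the global cost is restricted strongly convex [8]. The second group assumes convexity alone. It gives asymptotic convergence [6], [8], [10], [11], or rates for averaged iterates, as for the event-triggered method of [12]. For the related Douglas–Rachford method, the last-iterate residual is $o(k^{-1/2})$ in general, and this exponent is tight in Hilbert space [13]. It improves to $o(k^{-1})$ if one function has a Lipschitz gradient and the step is small [14].

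Convergence does not tell how far the states travel. This matters for event-triggering, since an agent broadcasts whenever its state has moved by a given amount. For the gradient flow of a convex function on $\mathbb R^n$, Manselli and Pucci [15] proved that bounded trajectories have finite length; see also [16]. This is not a consequence of a Łojasiewicz inequality, which smooth convex functions can violate [17]. The reason is that the trajectories are self-contracted, a property shared by proximal gradient and alternating projection sequences [18]. PI algorithms are saddle-point flows. Their trajectories can spiral and need not be self-contracted. To our knowledge, their length has not been determined.

*Statement of Contributions:* We consider the algorithms of [8] over undirected connected graphs, with convex differentiable costs whose sum has a minimizer. If the thresholds are $O(t^{-2})$ and all agents but one have locally $\nu$-Hölder gradients, we prove a last-iterate rate for every $\nu\in[0,1]$. The rate is $O(1/t)$ as soon as $\nu\ge1/3$, and the trajectories have finite length as soon as $\nu>1/3$. For continuous communication and for the exponential thresholds of [8], we then show by a two-agent example that neither threshold on $\nu$ can be lowered. Thus the Manselli–Pucci theorem extends to PI algorithms exactly above Hölder exponent one third.

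Compared with [8], the algorithms are unchanged, the thresholds may decay polynomially, and the merely convex case receives a rate. Compared with [13], [14], we cover the range between nonsmooth and smooth costs, and our lower bound lives in the plane. Three ideas are borrowed. The mean width argument in Lemma 2 comes from [15], [16]. Treating a Hölder gradient as an inexact Lipschitz gradient comes from [19]. The slow spiral generated by two nearly parallel lines is known from the Douglas–Rachford method [13], [20].

Section II fixes terminology, and Section III states the problem. Section IV contains the results, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathbf 1_N$ is the vector of ones. We write $[x_1,\dots,x_N]$ for a stacked column vector. The letter $C$ denotes a positive constant that may change from line to line.

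## II. Preliminaries

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its Laplacian $L$ has entries $L_{ii}=\sum_ja_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$. If $\mathcal G$ is connected, then $L$ is positive semidefinite and its kernel is spanned by $\mathbf 1_N$.

A gradient $\nabla g$ is *locally $\nu$-Hölder* if every compact set admits a constant $H$ such that $\|\nabla g(x)-\nabla g(y)\|\le H\|x-y\|^\nu$ on that set. Every continuous gradient is locally $0$-Hölder, and the property for one exponent implies it for all smaller ones.

A curve $x(t)$ is *self-contracted* if $\|x(s)-x(s')\|\le\|x(t)-x(s')\|$ whenever $t\le s\le s'$.

## III. Problem Formulation and Motivation

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and the agents solve

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$

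Let $\hat x_j$ and $\hat q_j$ be the values last broadcast by agent $j$. The first algorithm of [8], which is based on [5], [6], allows any initial state:

$$\dot q_i=\sum_{j=1}^NL_{ij}\hat x_j,\qquad \dot x_i=-\sum_{j=1}^NL_{ij}\hat x_j-\sum_{j=1}^NL_{ij}\hat q_j-\nabla f_i(x_i).\tag{2}$$

The second, which is based on [7], requires $\sum_iq_i(0)=0$:

$$\dot q_i=\sum_{j=1}^NL_{ij}\hat x_j,\qquad \dot x_i=-\sum_{j=1}^NL_{ij}\hat x_j-q_i-\nabla f_i(x_i).\tag{3}$$

Agent $i$ broadcasts at $t^i_1=0$ and at

$$t^i_{k+1}=\inf\big\{t>t^i_k:\ \|x_i(t)-x_i(t_k^i)\|\ge\delta_i^x(t)\ \text{ or }\ \|q_i(t)-q_i(t_k^i)\|\ge\delta_i^q(t)\big\}.\tag{4}$$

For (3), the second test is omitted. *Continuous communication* means that $\hat x_j=x_j$ and $\hat q_j=q_j$ at all times.

We study the error of the current estimates and the length of the trajectory:

$$e(t)=\max_i\big(f(x_i(t))-f^*\big)+\max_{i,j}\|x_i(t)-x_j(t)\|,\qquad \ell(T)=\sum_{i=1}^N\int_0^T\big(\|\dot x_i\|+\|\dot q_i\|\big)\,dt.$$

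The length bounds the number of events that a triggering rule can generate. When $x_i$ is the position of a vehicle, it also bounds the distance driven.

**Assumption 1.** *Each $f_i$ is convex and continuously differentiable, and the minimum in (1) is attained.*

**Assumption 2.** *For some $\nu\in[0,1]$, the gradient $\nabla f_i$ is locally $\nu$-Hölder for all $i\in\mathcal V$ with at most one exception.*

**Assumption 3.** *The thresholds $\delta_i^x,\delta_i^q$ are positive, continuous, nonincreasing, and at most $\delta_0(1+t)^{-2}$ for some $\delta_0$.*

Assumption 2 adds nothing when $\nu=0$. The exponential thresholds of [8] satisfy Assumption 3. The minimizer need not be unique, and $f$ may be arbitrarily flat near it.

## IV. Convergence Rate and Trajectory Length

Define $\alpha=1$ for $\nu\ge1/3$, and

$$\alpha=\frac{1+\nu}{2(1-\nu)}\quad\text{for }\nu\le\frac13.\tag{5}$$

**Theorem 1.** *Suppose that the undirected graph is connected and that Assumptions 1–3 hold. Let the agents run (2) or (3) with the triggering law (4). Then:*

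*(i) there is no Zeno behavior, and all $x_i(t)$ converge to the same minimizer of $f$;*

*(ii) $e(t)\le Ct^{-\alpha}$ for $t\ge2$;*

*(iii) for $T\ge2$,*

$$\ell(T)\le\begin{cases}C,&\nu>1/3,\\ C\log T,&\nu=1/3,\\ CT^{1-\alpha},&\nu<1/3.\end{cases}\tag{6}$$

*The same conclusions hold with continuous communication.*

**Proof:** See Appendix B. ∎

With continuous communication, the speed is nonincreasing in a suitable norm and bounds $e(t)$ up to a constant (Appendices A and B). A nonincreasing integrable function is $o(1/t)$, which gives the following result.

**Corollary 1.** *Suppose that the undirected graph is connected and that Assumptions 1 and 2 hold with $\nu>1/3$. With continuous communication, $e(t)$, $\dot x_i(t)$, and $\dot q_i(t)$ are all $o(1/t)$.*

Each event in (4) is preceded by a displacement at least as large as a threshold. Hence (6) also counts events.

**Corollary 2.** *Under the conditions of Theorem 1, agent $i$ broadcasts at most $1+\ell(T)/\min\{\delta_i^x(T),\delta_i^q(T)\}$ times in $[0,T]$. If $\nu>1/3$, then for every $\eta>0$, a sampler that records $x_i$ each time it has moved by $\eta$ takes at most $1+C/\eta$ samples on $[0,\infty)$.*

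**Remark 1.** *The constants depend on the graph, on $\nu$ and $\delta_0$, on the initial distance to an equilibrium, and on bounds for the gradients and the Hölder constants on a fixed ball. They do not depend on the flatness of $f$. Only the finite length bound depends on $n$. We do not claim that the broadcast count in Corollary 2 is optimal among all algorithms.*

**Remark 2.** *The proof also applies to the augmented Lagrangian flow $\dot x=-\nabla F(x)-A^\top(Ax-c)-A^\top v$, $\dot v=Ax-c$ of any solvable problem $\min\{F(x):Ax=c\}$ with $F$ convex and $\nabla F$ locally $\nu$-Hölder. After translating a solution to the origin, replace $\boldsymbol L$, $B\boldsymbol x$, and $B\boldsymbol v$ in the Appendix by $A^\top A$, $Ax$, and $A^\top v$. The speed is then $O(t^{-\alpha})$, and the length is finite for $\nu>1/3$.*

The next theorem shows that the value $1/3$ is not an artifact of the proof.

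**Theorem 2.** *Let $\nu\in(0,1/3]$, $a\ge0$, and $b>0$. Consider two agents with $a_{12}=1/2$ and $n=2$, and let all thresholds equal $ae^{-bt}$, where $a=0$ means continuous communication. There exist convex costs $f_1,f_2$ with globally $\nu$-Hölder gradients, whose sum has a unique minimizer, such that both (2) and (3), started from $x_1=x_2=[1,0]$ and $q_1=q_2=0$, satisfy:*

*(i) $\int_0^\infty\|\dot x_1\|\,dt=\infty$;*

*(ii) $\limsup_{t\to\infty}t^{\alpha}\|x_1(t)-x_2(t)\|>0$;*

*(iii) if $\nu<1/3$, then $\limsup_{T\to\infty}T^{\alpha-1}\ell(T)>0$.*

**Proof:** See Appendix C. ∎

**Remark 3.** *Theorem 2 also shows that Assumption 2 cannot allow two exceptional agents. The exponent $\alpha$ is optimal for every $\nu\in(0,1]$, by Theorem 2 when $\nu\le1/3$ and by Example 2 below otherwise. We have not determined whether the factor $\log T$ in (6) is optimal.*

## V. Examples

*Example 1 (origin of the exponent $1/3$).* Take two agents with $a_{12}=1/2$ and costs $f_1(\xi,y)=\varphi(\xi,y)$, $f_2(\xi,y)=\varphi(\xi,-y)$. States of the form $x_1=[\xi,y]$, $x_2=[\xi,-y]$, $q_1=-q_2=[0,p]$ keep this form. With continuous communication, both algorithms reduce to

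$$\dot\xi=-\partial_\xi\varphi,\qquad\dot y=-\partial_y\varphi-y-p,\qquad\dot p=y.\tag{7}$$

Let $\varphi=(y-\omega\xi)^2/(2\omega^2)$ with $\omega$ small, so that the agents are pulled toward two nearly parallel lines. The characteristic polynomial of (7) is $s^3+(\omega^{-2}+2)s^2+2s+1$. To leading order, its two slow roots are $-\omega^2\pm\mathrm i\omega$. A spiral of radius $r$ therefore has length of order $r/\omega$.

Along this spiral the gradient changes by about $r$ across a strip of width $r\omega^2$. A $\nu$-Hölder bound permits this if $r\lesssim(r\omega^2)^\nu$. The length can thus be as large as $r^{(3\nu-1)/(2\nu)}$, which tends to zero with $r$ only if $\nu>1/3$. Appendix C turns this calculation into a proof by nesting infinitely many such spirals.

*Example 2 (flat costs).* Let $n=1$ and $f_i(x)=|x|^k/k$ with $k>2$. Give all agents the same thresholds and the initial state $x_i=1$, $q_i=0$. The coupling terms vanish, and

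$$x_i(t)=\big(1+(k-2)t\big)^{-1/(k-2)},\qquad e(t)=\frac Nk\big(1+(k-2)t\big)^{-k/(k-2)}.$$

Since $k$ is arbitrary, no exponent above $1$ is possible in Theorem 1(ii). The speed decays polynomially, so exponential thresholds produce exponentially many events. Thresholds $(1+t)^{-2}$ produce $O(T^2)$ events by Corollary 2.

## VI. Conclusions

For convex costs with locally $\nu$-Hölder gradients over undirected connected graphs, and thresholds of order $t^{-2}$, we found the sharp last-iterate exponent of two PI algorithms. Their trajectories always have finite length if $\nu>1/3$, and can have infinite length if $\nu\le1/3$. It remains to be seen whether smoothness is needed at all for scalar decision variables, and whether the same threshold governs discrete-time methods such as ADMM.

## Appendix

### A. Useful Lemmas

Replacing $\nu$ by $\min\{\nu,1/2\}$ does not change the claims of Theorem 1, so we assume $\nu\le1/2$. Put $\gamma=(1+\nu)/(2-2\nu)$. Then $\alpha=\min\{1,\gamma\}$, and $\gamma>1$ exactly when $\nu>1/3$.

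**Lemma 1.** *Let $g$ be convex with a locally $\nu$-Hölder gradient, and let $K$ be a closed ball. For $x,y\in K$, $h\ge1$, and $d=\nabla g(x)-\nabla g(y)$,*

$$\|d\|^2\le2h\,d^\top(x-y)+Ch^{1-2\gamma}.$$

**Proof:** Let $G$ bound $\|d\|$ on $K$. If $h\le G$, the claim holds for large $C$. Otherwise $x'=x-d/h$ lies within distance $1$ of $K$. If $H$ is a Hölder constant on this neighborhood, then

$$g(y)+\nabla g(y)^\top(x'-y)\le g(x')\le g(x)+\nabla g(x)^\top(x'-x)+H\|d/h\|^{1+\nu}.$$

Together with $g(x)-g(y)\le\nabla g(x)^\top(x-y)$, this gives $\|d\|^2\le h\,d^\top(x-y)+Hh^{-\nu}\|d\|^{1+\nu}$. By Young's inequality, the last term is at most $\frac12\|d\|^2+Ch^{-2\nu/(1-\nu)}$, and $-2\nu/(1-\nu)=1-2\gamma$. ∎

The next lemma allows errors in the rectifiability theorem for self-contracted curves [15], [16].

**Lemma 2.** *Let $(Z_k)_{k\ge0}$ be a sequence in $\mathbb R^d$ of diameter at most $R$. Suppose that numbers $\eta_k\ge0$ satisfy*

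$$\|Z_l-Z_m\|^2\le\|Z_k-Z_m\|^2+\eta_k^2\quad\text{for all }k<l\le m.$$

*Then $\sum_k\|Z_{k+1}-Z_k\|\le C_dR+3\sum_k\eta_k$, where $C_d$ depends only on $d$.*

**Proof:** Fix $k$ with $c:=\|Z_{k+1}-Z_k\|>3\eta_k$, and put $U_l=Z_l-Z_k$. The hypothesis reads

$$2U_l^\top U_m\ge\|U_l\|^2-\eta_k^2,\qquad k<l\le m.$$

Taking $l=k+1$ gives $\|U_m\|\ge c/3\ge\eta_k$ for all $m>k$. Hence the unit vectors $u_l=U_l/\|U_l\|$, $l>k$, have pairwise nonnegative inner products.

By Carathéodory's theorem, every point of their convex hull has norm at least $\kappa=(d+1)^{-1/2}$. Normalizing the point of least norm in the closed convex hull gives a unit vector $u$ with $u^\top u_l\ge\kappa$ for all $l>k$. Thus every unit vector $\theta$ with $\|\theta+u\|\le\kappa/2$ satisfies $\theta^\top U_l\le-\kappa c/6$ for all $l>k$.

Let $W_k$ be the average of $\sup_{l\ge k}\theta^\top(Z_l-Z_0)$ over the unit sphere. This sequence is nonincreasing, and $|W_k|\le R$. For the index $k$ above, $W_k-W_{k+1}\ge\mu_d\kappa c/6$, where $\mu_d>0$ is the measure of the spherical cap just described. Summing over these indices, and using $c\le3\eta_k$ for the others, proves the lemma. ∎

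We now write both algorithms in one form. Let $\boldsymbol x=[x_1,\dots,x_N]$, $\boldsymbol q=[q_1,\dots,q_N]$, $F(\boldsymbol x)=\sum_if_i(x_i)$, and $\boldsymbol L=L\otimes I_n$.

- For (2), let $B=\boldsymbol L$, and let $\boldsymbol v$ be the projection of $\boldsymbol q$ onto the range of $B$. The difference $\boldsymbol q-\boldsymbol v$ is constant.
- For (3), let $B=\boldsymbol L^{1/2}$, and write $\boldsymbol q=B\boldsymbol v$ with $\boldsymbol v$ in the range of $B$.

In both cases $z=[\boldsymbol x,\boldsymbol v]$ satisfies

$$\dot z=-M(z)+\varepsilon(t),\qquad M(z)=[M_x(z),-B\boldsymbol x],\qquad M_x(z)=\nabla F(\boldsymbol x)+\boldsymbol L\boldsymbol x+B\boldsymbol v,\tag{8}$$

where $\varepsilon$ collects the triggering errors and $\|\varepsilon(t)\|\le C(1+t)^{-2}$. A solution with $\varepsilon=0$ is called *free*.

At a zero of $M$, all $x_i$ equal the same minimizer of $f$. Conversely, each minimizer $x^*$ gives a zero $z^*=[\mathbf 1_N\otimes x^*,\boldsymbol v^*]$, because $\sum_i\nabla f_i(x^*)=0$. Define

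$$D(z,z')=(M(z)-M(z'))^\top(z-z')=\sum_i(\nabla f_i(x_i)-\nabla f_i(x_i'))^\top(x_i-x_i')+(\boldsymbol x-\boldsymbol x')^\top\boldsymbol L(\boldsymbol x-\boldsymbol x').$$

All terms are nonnegative, and $\|B(\boldsymbol x-\boldsymbol x')\|^2+\|\boldsymbol L(\boldsymbol x-\boldsymbol x')\|^2\le CD(z,z')$. Two solutions with inputs $\varepsilon,\varepsilon'$ satisfy

$$\tfrac{d}{dt}\tfrac12\|z-z'\|^2=-D(z,z')+(\varepsilon-\varepsilon')^\top(z-z'),\tag{9}$$

$$\|z(t)-z'(t)\|\le\|z(s)-z'(s)\|+\int_s^t\|\varepsilon-\varepsilon'\|\,d\tau,\qquad s\le t.\tag{10}$$

Hence solutions are unique forward in time and remain bounded. Applying (10) to a free solution and its time shifts shows that its speed $w(t)=\|M(z(t))\|$ is nonincreasing.

Finally, let $E(z)=F(\boldsymbol x)+\frac12\boldsymbol x^\top\boldsymbol L\boldsymbol x+\boldsymbol v^\top B\boldsymbol x-f^*$. Convexity in $\boldsymbol x$ gives

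$$E(z)-E(z')\le M_x(z)^\top(\boldsymbol x-\boldsymbol x')+(\boldsymbol v-\boldsymbol v')^\top B\boldsymbol x'.\tag{11}$$

Along free solutions $\dot E=-\|M\|^2+2\|B\boldsymbol x\|^2$, and in general

$$\dot E\le-\tfrac12\|M\|^2+2\|B\boldsymbol x\|^2+\tfrac12\|\varepsilon\|^2.\tag{12}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and fix $R>0$. Every free solution with $\|z(0)-z^*\|\le R$ satisfies $w(t)\le Ct^{-\alpha}$ for $t\ge1$. If $\nu>1/3$, it also satisfies*

$$\int_t^{2t}\|B\boldsymbol x\|^2d\tau\le Ct^{-1-\beta}\quad(t\ge1),\qquad\beta=\frac{\gamma-1}{2\gamma}.$$

*The constant is the same for all these solutions.*

**Proof:** We first show that for $t,h\ge1$,

$$\int_t^{2t}\|B\boldsymbol x\|^2d\tau\le C\Big[\Big(h+\frac th\Big)w(t)^2+t\,h^{-2\gamma}\Big].\tag{13}$$

Put $s=\sqrt h$, $\Delta_\sigma z(\tau)=z(\tau+\sigma)-z(\tau)$, and $D_\sigma(\tau)=D(z(\tau+\sigma),z(\tau))$. By (9),

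$$\int_t^\infty D_\sigma\,d\tau\le\tfrac12\|\Delta_\sigma z(t)\|^2\le\tfrac12h\,w(t)^2,\qquad0\le\sigma\le s.\tag{14}$$

Since $\dot{\boldsymbol v}=B\boldsymbol x$, the vector $s^{-1}\Delta_s\boldsymbol v-B\boldsymbol x$ is the average of $B\Delta_\sigma\boldsymbol x$ over $\sigma\in[0,s]$. Jensen's inequality and (14) give

$$\int_t^{2t}\|s^{-1}\Delta_s\boldsymbol v-B\boldsymbol x\|^2d\tau\le Ch\,w(t)^2.\tag{15}$$

Next, $B\Delta_s\boldsymbol v=\Delta_sM_x-\Delta_s\nabla F-\boldsymbol L\Delta_s\boldsymbol x$, and $\|\Delta_sM_x\|\le2w(t)$ for $\tau\ge t$. By Lemma 1, the block of $B\Delta_s\boldsymbol v$ that belongs to a nonexceptional agent has squared norm at most $C(w(t)^2+hD_s+h^{1-2\gamma})$. The $N$ blocks sum to zero, so the remaining block obeys a bound of the same form. Since $\Delta_s\boldsymbol v$ lies in the range of $B$,

$$\|s^{-1}\Delta_s\boldsymbol v\|^2\le C\big(w(t)^2/h+D_s+h^{-2\gamma}\big).$$

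Integrating this and using (14) and (15) proves (13).

By (11), $E(z(t))-E(z(2t))\le4Rw(t)$. Therefore

$$t\,w(2t)^2\le\int_t^{2t}w^2d\tau\le4Rw(t)+2\int_t^{2t}\|B\boldsymbol x\|^2d\tau.$$

Apply (13) with $h=\theta t$, where $\theta$ is a small constant and $t\ge\theta^{-2}$, so that $t/h\le\theta t$. With Young's inequality for the term $4Rw(t)/t$, a sufficiently small $\theta$ yields

$$w(2t)^2\le\tfrac1{16}w(t)^2+Ct^{-2\alpha}.$$

Thus $u(t)=t^{2\alpha}w(t)^2$ satisfies $u(2t)\le u(t)/4+C$. Since $M$ is bounded on the ball, $u$ is bounded on $[1,\infty)$. This is the first claim.

If $\gamma>1$, then $w(t)\le C/t$. Taking $h=t^{1-\beta}$ in (13) gives the bound $C(t^{-1-\beta}+t^{\beta-2}+t^{-\gamma})\le Ct^{-1-\beta}$. ∎

### B. Proof of Theorem 1

(i) By (10), $z(t)$ stays in the ball about $z^*$ of radius $R=\|z(0)-z^*\|+\int_0^\infty\|\varepsilon\|\,dt$. Hence $\dot x_i$ and $\dot q_i$ are bounded. On a bounded time interval the thresholds have a positive lower bound, so the inter-event times of each agent do too. This excludes Zeno behavior.

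For $t\ge2$, let $z^\circ$ be the free solution that equals $z$ at time $t/2$. By (10) and (9),

$$\sup_{\tau\ge t/2}\|z(\tau)-z^\circ(\tau)\|\le\frac Ct,\qquad\int_{t/2}^\infty\|B(\boldsymbol x-\boldsymbol x^\circ)\|^2d\tau\le\frac C{t^2}.\tag{16}$$

Lemma 3 gives $\|M(z^\circ(t))\|\le Ct^{-\alpha}$. Hence every cluster point $\tilde z$ of $z(t)$ is a zero of $M$. By (10), $\|z(t)-\tilde z\|+\int_t^\infty\|\varepsilon\|\,d\tau$ is nonincreasing, so $z(t)\to\tilde z$.

(ii) Apply (11) with $z'=z^*$. At every point $z$ of the ball, this gives $E(z)\le R\|M(z)\|$, and hence $F(\boldsymbol x)-f^*\le C\|M(z)\|$. Moreover, $\|x_i-x_j\|\le C\|B\boldsymbol x\|\le C\|M(z)\|$, and the costs are Lipschitz on bounded sets. The error $e$ at any point of the ball is therefore at most $C\|M(z)\|$. Using this at $z^\circ(t)$, together with (16), we obtain

$$e(t)+\|B\boldsymbol x(t)\|\le Ct^{-\alpha}.\tag{17}$$

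(iii) If $\nu>1/3$, then Lemma 3 and (16) give $\int_t^{2t}\|B\boldsymbol x\|^2d\tau\le Ct^{-1-\beta}$ for $t\ge2$. Summing over dyadic intervals, with the Cauchy–Schwarz inequality for the second bound, yields

$$\int_t^\infty\|B\boldsymbol x\|^2d\tau\le Ct^{-1-\beta},\qquad\int_t^\infty\|\dot{\boldsymbol v}\|\,d\tau\le Ct^{-\beta/2}.\tag{18}$$

For general $\nu$, we now bound arcs by chords. Let

$$I_j=[2^j,2^{j+1}],\qquad\lambda_j^2=2^j\int_{I_j}\|M(z)\|^2d\tau.$$

The length of $z$ on $I_j$ is at most $\lambda_j+C2^{-j}$. For $j\ge2$, choose $\tau_j\in I_{j-1}$ with $\|M(z(\tau_j))\|\le2^{1-j}\lambda_{j-1}$, and put $c_j=\|\boldsymbol x(\tau_j)-\boldsymbol x(2^{j+1})\|$. Integrating (12) over $[\tau_j,2^{j+1}]$ and using (11) gives

$$\lambda_j^2\le4\lambda_{j-1}c_j+2^{j+1}\|\boldsymbol v(\tau_j)-\boldsymbol v(2^{j+1})\|\,\|B\boldsymbol x(2^{j+1})\|+2^j\int_{\tau_j}^{2^{j+1}}\big(4\|B\boldsymbol x\|^2+\|\varepsilon\|^2\big)d\tau.$$

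By (17) and (18), the last two terms are at most $C\mu_j^2$, where $\mu_j=2^{(1-\alpha)j}$ if $\nu\le1/3$ and $\mu_j=2^{-\beta j/4}$ if $\nu>1/3$. Thus $\lambda_j\le\frac12\lambda_{j-1}+2c_j+C\mu_j$, and

$$\ell(2^{J+1})\le C+C\sum_{j=2}^J(c_j+\mu_j).\tag{19}$$

Since $c_j\le2R$, this proves (6) for $\nu\le1/3$.

Let $\nu>1/3$. It remains to show that $\sum_jc_j\le C$. For $2\le\tau\le s'$, inequality (11) gives

$$\frac d{d\tau}\frac12\|\boldsymbol x(\tau)-\boldsymbol x(s')\|^2\le E(z(s'))-E(z(\tau))+\|\boldsymbol v(\tau)-\boldsymbol v(s')\|\,\|B\boldsymbol x(s')\|+2R\|\varepsilon(\tau)\|.$$

By (12) and (18), the difference of the values of $E$ is at most $C\tau^{-1-\beta}$. By (17) and (18), the next term is at most $C\tau^{-1-\beta/2}$. Integration over $[t,s]$ shows that $\boldsymbol x$ is almost self-contracted:

$$\|\boldsymbol x(s)-\boldsymbol x(s')\|^2\le\|\boldsymbol x(t)-\boldsymbol x(s')\|^2+Ct^{-\beta/2},\qquad2\le t\le s\le s'.$$

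Apply Lemma 2 to the values of $\boldsymbol x$ at the times $\tau_2\le2^3\le\tau_4\le2^5\le\cdots$. The corresponding $\eta_k$ decay geometrically, so the sum of $c_j$ over even $j$ is at most $C$. The odd indices are treated in the same way, and (19) completes the proof. Continuous communication is the case $\varepsilon=0$. ∎

### C. Proof of Theorem 2

*Step 1: Reduction.* Use the costs $f_1(\xi,y)=\varphi(\xi,y)$ and $f_2(\xi,y)=\varphi(\xi,-y)$ of Example 1. By symmetry and uniqueness, the two agents trigger simultaneously. The state $\zeta=[\xi,y,p]$ starts at $[1,0,0]$ and solves (7), with an input of norm at most $3ae^{-bt}$ added to the last two equations.

Let $\mathcal S(\varphi)$ be the set of solutions from $[1,0,0]$ over all measurable inputs of this kind. System (7) is a restriction of (8), so (9) and (10) apply, and free solutions have nonincreasing speed.

*Step 2: One spiral.* Let $H$ be the even convex function with $H(0)=0$ and $H'(u)=\min\{1,\max\{0,u-1\}\}$ for $u\ge0$. For $m\in\mathbb R$ and small $r>0$, put

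$$\omega=r^{(1-\nu)/(2\nu)}\le r,\qquad\sigma=r\omega^2=r^{1/\nu},\qquad s=y-\omega(\xi-m),$$

$$\psi(\xi,y)=r\sigma H(s/\sigma),\qquad g=rH'(s/\sigma),\qquad Q=[m,0,0].$$

Then $\nabla\psi=[-\omega g,g]$ and $\|\nabla\psi\|\le2r$. Also $\psi\ge r(|s|-2\sigma)$, and $\psi$ vanishes on the disc of radius $\sigma/2$ about $[m,0]$.

Let $Y$ be the free solution for the cost $\psi$ with $Y(0)=[m+2r\omega,0,r]$. Its initial speed is $\omega r$, and $Q$ is an equilibrium. Hence, at all times,

$$\|\dot Y\|\le\omega r,\qquad\|Y-Q\|^2\le r^2+4r^2\omega^2.\tag{20}$$

We claim that $|s|\le2\sigma$ along $Y$. Otherwise $|\dot\xi|=\omega r$, so (20) forces $\dot y=\dot p=0$. Then $y=0$, $|p|=r$, and $|\xi-m|=|s|/\omega>2r\omega$, which contradicts (20).

Since $|y|=|\dot p|\le\omega r$, it follows that

$$-\tfrac d{dt}\tfrac12\|Y-Q\|^2=y^2+gs\le3\omega^2r^2.$$

Thus $\|Y-Q\|^2\ge r^2/2$ on $J=[0,1/(12\omega^2)]$. Moreover,

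$$\dot\xi=-\omega(p+y+\dot y)=-\omega p+O(\omega^2r),\qquad\dot p=\omega(\xi-m)+s=\omega(\xi-m)+O(\omega^2r).$$

On each subinterval of $J$ of length $2\pi/\omega$, the pair $[\xi-m,p]$ therefore follows a full circle of radius at least $2r/3$, up to an error $O(\omega r)$. For small $r$, each such subinterval contains two times at which $\xi-m$ has opposite signs and

$$|\xi-m|\ge0.6\,r,\qquad|y|\ge0.5\,\omega r.\tag{21}$$

The mirror image $2Q-Y$ is also a free solution and has the same property.

*Step 3: Capture by the next spiral.* Call a nonnegative convex $C^1$ function $\varphi$ *admissible* if there are $m\in\mathbb R$, $\rho\in(0,1/4]$, and $T\ge0$ such that:

- (a) $\varphi=0$ on the disc of radius $4\rho$ about $[m,0]$;
- (b) $\|\zeta(t)-Q\|\ge3\rho$ for all $\zeta\in\mathcal S(\varphi)$ and $t\ge T$.

Let $\varphi$ be admissible, and let $\psi$ be centered at $m$. We claim that, for all sufficiently small $r$, each $\zeta\in\mathcal S(\varphi+\psi)$ admits a time $t_*\in[r^{-1/2},C/(r\omega)]$ and a choice $\tilde Y\in\{Y,2Q-Y\}$ with

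$$\sup_{t\ge0}\|\zeta(t_*+t)-\tilde Y(t)\|\le\sigma/64.\tag{22}$$

In this step, constants may depend on $\varphi,m,\rho,a,b$, but not on $r$ or $\zeta$. The symbol $o(1)$ refers to $r\to0$, uniformly in $\zeta$.

Put $t_0=r^{-1/2}$. Comparing $\zeta$ with the element of $\mathcal S(\varphi)$ that has the same input, (10) and (b) give $\|\zeta(t_0)-Q\|\ge3\rho-2rt_0=3\rho-o(1)$.

Let $\zeta^\circ=[\xi,y,p]$ now denote the free solution for $\varphi+\psi$ that equals $\zeta$ at time $t_0/2$. From then on,

$$\|\zeta-\zeta^\circ\|\le Ce^{-bt_0/2}.\tag{23}$$

Since $Q$ is an equilibrium, $\zeta^\circ$ is bounded and (9) gives $\int y^2dt\le C$. Also,

$$\tfrac d{dt}\big(\varphi+\psi+\tfrac12y^2+py\big)=-\|\dot\zeta^\circ\|^2+2y^2,$$

so $\int\|\dot\zeta^\circ\|^2dt\le C$. The speed is nonincreasing, hence it is $o(1)$ for $t\ge t_0$. In particular, $y=\dot p=o(1)$.

If $|\xi-m|\le2.5\rho$ at some $t\ge t_0$, then $\nabla\varphi=0$ by (a), and $|p|\le|\dot y|+|y|+r=o(1)$. At such a time,

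$$\|\zeta^\circ-Q\|\le|\xi-m|+o(1).\tag{24}$$

It follows that $|\xi(t_0)-m|>2.5\rho$. We treat the case $\xi(t_0)>m$. The other case follows by reflection about $Q$, which preserves $\psi$ and property (a).

While $\xi-m\ge\rho$, convexity and the bound $\psi\ge r(-s-2\sigma)$ give

$$\tfrac d{dt}\tfrac12\|\zeta^\circ-[m,0,r]\|^2\le-\psi-ry\le-r(\omega\rho-2\sigma)\le-r\omega\rho/2.$$

Hence $\xi-m$ first reaches $2\rho$ at some time $t_1>t_0$, and first reaches $\rho$ at some time $t_2\le C/(r\omega)$. By (24) and (10), $\|\zeta^\circ-Q\|\le3\rho$ for $t\ge t_1$, so $\varphi$ has no further effect. Then $|\dot\xi|\le\omega r$, and $t_2-t_1\ge\rho/(\omega r)$.

On $[t_1,t_2]$, put $\tilde p=p-r$, $u=g+r\ge0$, and $\mu=\omega\rho/2$. Then

$$\dot y=-u-y-\tilde p,\qquad\dot{\tilde p}=y,\qquad|\tilde p|\le1.$$

If $u>0$, then $s>-2\sigma$, so $y\ge\omega\rho-2\sigma\ge\mu$. The function $V=\frac12(y^2+\tilde p^2)+\mu y\tilde p$ therefore satisfies

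$$\dot V=-u(y+\mu\tilde p)-(1-\mu)y^2-\mu y\tilde p-\mu\tilde p^2\le-\tfrac\mu2(y^2+\tilde p^2)\le-\tfrac\mu2V.$$

Consequently,

$$\|\zeta^\circ(t_2)-[m+\rho,0,r]\|^2\le Ce^{-\rho^2/(4r)}.\tag{25}$$

The free solution from $[m+\rho,0,r]$ moves along the line $y=0$, $p=r$ with speed $\omega r$. It reaches $Y(0)$ within time $\rho/(\omega r)$ and then coincides with $Y$. The errors in (23) and (25) vanish faster than any power of $r$, so (10) proves (22).

We next check that $\varphi+\psi$ is again admissible. By the proof of Theorem 1(i), $Y$ converges to an equilibrium, which has the form $[m+d,0,0]$. Choose $m'=m$ if $|d|\ge\sigma/8$, and $m'=m+\sigma/4$ otherwise. Put $\rho'=\sigma/32$.

For small $r$, the disc of radius $4\rho'$ about $[m',0]$ lies inside the previous disc, and $\varphi+\psi$ vanishes on it. This is (a). The distances from $Y$ and $2Q-Y$ to the equilibrium $[m',0,0]$ are nonincreasing, and their limits are at least $\sigma/8$. Together with (22), this gives (b) with $T'=C/(r\omega)$.

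*Step 4: Infinitely many spirals.* The function $\varphi_0=0$ is admissible with $m=0$ and $\rho=1/4$, because $\xi\equiv1$ on $\mathcal S(0)$. Define $\varphi_{k+1}=\varphi_k+\psi_k$ by Step 3, with parameters $r_k,\omega_k,\sigma_k,m_k$. Let $S_k$ be the upper bound on $t_*$ at this stage, plus $1/(12\omega_k^2)$. Choose the $r_k$ successively so small that Step 3 applies and

$$r_{k+1}\le r_k/2,\qquad4r_{k+1}S_k\le\sigma_k/64.$$

If $\nu<1/3$, then $\omega/r\to0$, so we may also require $S_k\le\omega_k^{-2}$. Set $\varphi=\sum_k\psi_k$. The series and its gradient converge locally uniformly, so $\varphi$ is convex and $C^1$.

Between two points at distance $\tau$, the gradient $\nabla\psi_k$ changes by at most $C\sigma_k^\nu\min\{1,\tau/\sigma_k\}$. Since $\sigma_{k+1}\le\sigma_k/2$, these bounds sum to at most $C\tau^\nu$. Hence $\nabla\varphi$ is globally $\nu$-Hölder.

The discs in (a) are nested, so $f=f_1+f_2\ge0$ vanishes at $[\lim_km_k,0]$. Every zero of $f$ satisfies $|y|\le\sigma_k$ and $|\xi-m_k|\le r_k\omega_k$ for all $k$. The minimizer is therefore unique.

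Let $\zeta$ be the trajectory of either algorithm. By (10), on $[0,S_k]$ it stays within $4r_{k+1}S_k$ of the element of $\mathcal S(\varphi_{k+1})$ with the same input. By (22), it follows the $k$th spiral to within $\sigma_k/32$ on a time interval of length $1/(12\omega_k^2)$ contained in $[r_k^{-1/2},S_k]$.

For large $k$, this interval contains at least $1/(80\omega_k)$ disjoint periods. By (21), the variation of $\xi$ on it is at least

$$\frac{r_k}{80\,\omega_k}\ge\frac1{80}.$$

These intervals move to infinity, which proves (i).

In the last period, (21) gives a time $t\ge1/(24\omega_k^2)$ at which $\|x_1-x_2\|=2|y|\ge\omega_kr_k/2$. Since $\omega_kr_k=\omega_k^{2\alpha}$, we obtain $t^\alpha\|x_1(t)-x_2(t)\|\ge1/48$. This proves (ii).

Finally, let $\nu<1/3$ and $T=\omega_k^{-2}$. Then $T\ge S_k$, so $\ell(T)\ge r_k/(80\omega_k)=T^{1-\alpha}/80$. This proves (iii). ∎
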